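# Hiding Delay from the Timeliness Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeliness votes were proposed by Alpturer, Babel and Saraf to keep responsive consensus fast when leaders profit from delay. Validators report how long each round took, and the block reward decreases with an order statistic of the reports. In their game, a block is released to everyone at once. We ask what happens when a leader who knows that it holds consecutive slots releases its blocks to different validators at different times. Order statistics are not additive, so part of its delay may never be charged.

For deterministic latencies we settle this on every network. Either some delay can be hidden completely, or the largest share that can be hidden is exactly $1/\kappa$ for an explicit integer $\kappa$. With $3f+1$ validators and the standard thresholds, four consecutive slots let a single validator stretch a round to the timeout without changing any aggregated vote. When the leader's round-trip times are distinct, some delay escapes every rule that has a finite memory of reported durations and ignores $f\ge1$ outliers.

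We then show that taking the median of arrival times first, and differences afterwards, removes the problem. If the block reward is linear, unclipped and steep enough to offset the gain from delay, prompt play is optimal on the happy path for every minority coalition facing honest validators. This holds for random latencies as well.

## 1 Introduction

A responsive consensus protocol starts a new round as soon as the messages of the previous one arrive. Its leaders may prefer to wait, because the maximal extractable value (MEV) of a block grows with the time since the last block. Such *timing games* [SST+23] give away the speed that responsiveness was meant to provide.

Alpturer, Babel and Saraf [ABS25] propose charging leaders for time. Each of the $n$ validators reports the interval between its receipt of two successive blocks, and the block reward decreases with the $m$-th smallest report. They prove that if the reward falls faster than MEV rises, prompt proposing and truthful reporting form an equilibrium.

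The durations seen by any one validator add up to the time that has passed. Their order statistics need not do so, and a leader influences them by choosing when each validator receives its block. This raises a question: **does the timeliness vote charge a leader for all the time that it takes over consecutive slots?**

It does not. Let $n=3f+1$, let the quorum size and $m$ both be $2f+1$, and let all latencies be equal, so that a round normally lasts $S$. A validator with four consecutive slots splits the others into groups $G_1,G_2,G_3$ of size $f$. It broadcasts its first block as usual and then proceeds as follows.

| Block | Built | Sent $u$ behind schedule to | $G_1$ sees | $G_2$ sees | $G_3$ sees | Vote |
|---|---|---|---|---|---|---|
| 2 | on time | $G_1$ | $S+u$ | $S$ | $S$ | $S$ |
| 3 | on time | $G_1,G_2$ | $S$ | $S+u$ | $S$ | $S$ |
| 4 | $u$ late | everyone | $S$ | $S$ | $S+u$ | $S$ |

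Block 3 can be built on time because $G_2$, $G_3$ and the leader form a quorum. Block 4 collects $u$ extra time units of MEV. Every other validator sees the whole delay and reports it truthfully, and each of these reports is discarded as an outlier.

### 1.1 Overview of results

We add **per-recipient send times** and a leader schedule known in advance to the game of [ABS25]. Their theorems concern the game without these features, and we do not contradict them. Our negative results assume linear MEV and a leader who would gain from an unpunished delay.

**Two slots.** For deterministic latencies, the time that two slots can hide is a gap between two quantiles of the latency differences, as far as the timeout allows (Theorem 4.1). For random latencies without ties, a leader can hide a share of a small delay equal to a total variation distance between distributions of pivotal voters. With slight jitter, this share can be $1-1/(n-1)$ (Theorem 4.2).

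**Longer runs.** For every deterministic network we find the exact reward slope needed to deter staggering, or show that none suffices (Theorem 5.1 and Corollary 5.2). With equal latencies and both thresholds at $n-f$, the vote can deter an entity with $w$ units of stake only if $n>3f+w$.

**Other rules.** On deterministic networks with distinct round-trip times, a finite-memory rule on durations deters delay only if it is essentially as sensitive to small misreports as a plain average (Theorem 6.1).

**A repair.** An order statistic of arrival times defines a clock. Charging each leader linearly for the advance of this clock, at a sufficient slope, makes prompt play optimal on the happy path for every coalition of fewer than $n/2$ validators (Theorem 7.1). The corresponding guarantee in [ABS25] covers about $n/3$ validators at standard parameters, and only simultaneous release.

### 1.2 Related work

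**Timing incentives.** Schwarz-Schilling et al. [SST+23] model timing games with fixed slots. The closest work is [ABS25], whose latency model, rewards and utility we use. Later papers study timing with several competing proposers [RDG26, AAG+26]. In these timing games, a proposer's action is a single release time.

**Consecutive slots.** Solana assigns each leader four slots in a row. HotStuff-1 with slotting [KGMS25] and the superviews of [LO26] also give a leader several successive proposals.

**Performance monitoring.** Prime [ACKL11] and Aardvark [CWA+09] limit the slowdown a Byzantine leader can cause, and Prime does so by aggregating the replicas' turnaround measurements. Chotkan et al. [CNPD26] filter falsified latency reports. In our attacks, all reports from outside the deviating entity are true.

**Aggregation.** The example above is a relative of the Condorcet cycle. The number of groups it needs is the Nakamura number of the voting rule [Nak79]. Order statistics of clock readings are a standard tool in clock synchronization [WL88], in Tendermint's BFT Time, and in transaction ordering [ZSC+20]. Our repair borrows this tool, and our contribution there is the incentive guarantee.

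### 1.3 Roadmap

Section 2 recalls the mechanism of [ABS25], and Section 3 defines our game. Sections 4 and 5 determine how much delay can be hidden. Section 6 treats general rules, and Section 7 gives the repair. Sections 8 and 9 discuss practice and open questions. Proofs are in Appendices A to D.

## 2 Preliminaries

**Responsive consensus.** There are $n$ validators with one unit of stake each. A message from $i$ to $k$ has latency $L_{i\to k}$. A validator that receives a block sends an *approval* to the next leader, who may build once it holds that block and $c$ approvals. If nobody waits, leader $i$ builds $S^{j,i}$ time units after its predecessor $j$. A validator times out if the interval between two successive blocks exceeds $\tau$.

**The duration vote.** We use this name for the timeliness vote of [ABS25]. Each validator reports the interval it observed, and the *vote* $v_R$ of round $R$ is the $m$-th smallest report. The leader is paid $B(v_R)=b_0-bv_R$, where $b\ge0$. A block built $x$ time units after its predecessor also earns MEV $M(x)$.

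**The honest profile.** A validator is *prompt* if it builds, sends and approves as early as possible. In the profile $\sigma^*$, everyone is prompt and reports truthfully. Theorem 4.1 of [ABS25] shows that $\sigma^*$ is an equilibrium of their game when $M+B$ is decreasing and $m>n-c$. Their Theorem 5.1 shows that coalitions of fewer than $c+m-n$ validators also propose promptly.

## 3 Model

### 3.1 Formal game

> **Timing game with staggered delivery**
>
> 1. The leader of round $R$ builds its block at a time $t_R$ at which it holds block $R-1$ and $c$ approvals for it.
> 2. For each validator $k$, it chooses a finite send time no earlier than $t_R$. The block reaches $k$ one latency later, at time $a_R^k$.
> 3. Validator $k$ sends its approval, no earlier than $a_R^k$, and publishes a report in $[-\infty,\infty]$. The truthful report is $a_R^k-a_{R-1}^k$.
> 4. The leader receives $M(t_R-t_{R-1})$ and its block reward.

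**Assumptions.**

(a) *Latencies* are bounded and are drawn independently for each link and round, from distributions that do not depend on send times. Rounds have positive mean length. A network is *deterministic* if all latencies are constants.

(b) *Leaders* are drawn independently and uniformly for tenures of a fixed number of rounds, possibly one. The schedule is known in advance.

(c) *The happy path is followed:* every block obtains its quorum. Under prompt play, all observed durations are at most $\tau-\Sigma$ for some slack $\Sigma>0$. Nobody times out in any of our attacks.

(d) *Rewards* satisfy $B(x)=b_0-bx$ for all real $x$. Outside Section 7, $M(x)=\mu x+\mu_0$.

### 3.2 Utilities and plans

**Utility.** An entity's utility is its long-run reward per unit of time. Formally, it is the expected $\liminf$ of its total reward through round $R$ divided by $t_R$. We assume that prompt play gives positive utility.

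**Whales.** A *whale* controls $w\ge1$ validators at one location $i$, with zero latency between them. The case $w=1$ is a single validator. The other validators are *outsiders*, and they follow $\sigma^*$. In Sections 3 to 6 we assume $w<\min(c,m)$ and $m<n$, and write
$$N=n-w,\qquad C=c-w,\qquad h=n-m.$$
The whale needs $C\ge1$ approvals from the $N>h$ outsiders. In its own rounds it does best by submitting the lowest reports. The vote is then the $(h+1)$-th largest duration observed by an outsider. (If the leader's own report is omitted from the vote, read $h=n-m-1$.)

Let $U$ be the whale's utility when it is prompt and reports in this way. A strategy that earns more than $U$ beats every prompt strategy, including the one in $\sigma^*$.

We call the whale *tempted* if $\mu>U$. This is the condition under which it would gain from a delay that left its block rewards unchanged. Since $U$ is roughly a $w/n$ share of the total reward rate, validators with a small enough share are tempted.

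**Plans.** A *run* is a maximal sequence of rounds led by the whale. Number its rounds $1,2,\dots$, and let $j$ be the outsider who led just before it. A *plan* for $r$ rounds specifies:

- the *build lag* $\theta_R$, by which block $R$ is built later than under prompt play;
- the *lag* $\ell_R^k\ge\theta_R$, by which block $R$ is sent to outsider $k$ later than under prompt play.

Let $x_R$ be the vote in round $R$ minus its value under prompt play. The plan's *delay* is $\theta=\theta_r$, and its *charge* is $X=x_1+\dots+x_r$. It changes the whale's reward by $\mu\theta-bX$. All plans that we construct end with a simultaneous broadcast, after which play continues promptly and all durations are as usual.

**Lemma 3.1.** *Suppose a plan ends with a broadcast and has $\mathbb E[\mu\theta-bX]>U\,\mathbb E[\theta]$. Then using it in all sufficiently long runs that follow $j$ gives utility above $U$. Conversely, if $\mu\theta-bX\le U\theta$ for every plan in every run, then no strategy gives utility above $U$.*

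**Notation for deterministic networks.** For each outsider $k$, let
$$\rho_k=L_{i\to k}+L_{k\to i},\qquad e_k=L_{i\to k}-L_{j\to k}.$$
Sort these as $\rho_{(1)}\le\dots\le\rho_{(N)}$ and $e_{[1]}\ge\dots\ge e_{[N]}$. Set $\rho_{(s)}=-\infty$ for $s\le0$ and $e_{[s]}=-\infty$ for $s>N$.

Under prompt play, every round of a run after the first lasts $S=\rho_{(C)}$. A plan is feasible exactly when $\theta_1\ge0$ and, for each $R<r$,
$$\text{at least } C \text{ outsiders satisfy}\quad \ell_R^k+\rho_k\le S+\theta_{R+1}.\tag{1}$$
Outsider $k$ observes the duration
$$S^{j,i}+e_k+\ell_1^k\ \text{ in round }1,\qquad S+\ell_R^k-\ell_{R-1}^k\ \text{ in round }R\ge2.\tag{2}$$

## 4 Two consecutive slots

A single slot hides nothing, because a delay raises every outsider's duration. With two slots, the whale can exploit the fact that outsiders disagree about the length of the first round. Those above the vote, and those well below it, can be served late at no cost.

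**Theorem 4.1.** *In a deterministic network, let $g=e_{[h+1]}-e_{[2h+1]}$. Every two-round plan has $\theta-X\le g$. For every $0<u\le\min(g,\Sigma)$, some two-round plan has delay $u$ and charge $0$.*

For $m=2n/3$, the gap $g$ is the range of the middle third of the latency differences. In the line model of [ABS25], validators sit at $0,\dots,n-1$ and latency equals distance. If a single validator $i$ and its predecessor $j$ lie in opposite outer thirds, then $g=2n/3+O(1)$, which is comparable to a whole round.

For random latencies, call an outsider *pivotal* in a round if its duration equals the vote. Let $\pi_1$ and $\pi_2$ be the distributions of the pivotal outsider in the first two rounds of a prompt run that follows $j$. Let $\mathrm{TV}$ be their total variation distance.

**Theorem 4.2.** *Suppose that in each of these two rounds the outsiders' durations are almost surely distinct. For $0<u\le\Sigma$, the whale has a two-round plan, using only its own observations, with delay $u$ and expected charge*
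$$(1-\mathrm{TV})\,u+o(u)\qquad(u\to0).$$
*Hence prompt play is a best response only if $b(1-\mathrm{TV})\ge\mu-U$.*

For example, add i.i.d. continuous jitter in $[0,\varepsilon]$ to the links of a deterministic network in which $e_{[h+1]}$ is more than $2\varepsilon$ away from all other $e_k$. The first pivotal outsider is then fixed. The second depends only on the jitter, so it is uniform. Thus $\mathrm{TV}=1-1/N$, and the slope must satisfy $b\ge N(\mu-U)$. Without staggering, $b>\mu$ is enough.

## 5 Whale resistance

In a longer run, the whale can put $h$ more outsiders behind schedule in each round. What limits it is that its next quorum must come from outsiders who have received the block.

Two counts determine the outcome in a deterministic network:
$$y=\#\{k:e_k\ge e_{[h+1]}\},\qquad z=C-\#\{k:\rho_k<S\}.$$
Here $y$ counts the outsiders at or above the first vote, and $z$ counts the members of the fastest quorum who have no time to spare. Define
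$$\kappa=\max\left\{1,\left\lfloor\frac{\min(y,z)-1}{h}\right\rfloor\right\}.$$

**Theorem 5.1.** *Consider a deterministic network.*

*(a) If $\kappa\ge2$, every plan, of any length, has $X\ge(1-1/\kappa)\,\theta$.*

*(b) For every $\kappa \ge 1$ and all sufficiently small $u>0$, some plan with at most $\lceil N/h\rceil+1$ rounds has delay $\kappa u$ and charge $(\kappa-1)u$.*

Let $\kappa^*$ be the least value of $\kappa$ over predecessors $j$.

**Corollary 5.2.** *In a deterministic network, prompt play is a best response for a tempted whale if and only if*
$$b\,(1-1/\kappa^*)\ge\mu-U.$$
*In particular:*

*(a) If the round-trip times $\rho_k$ are distinct, then $\kappa^*=1$ and prompt play is not a best response.*

*(b) If all latencies between different locations equal $\delta>0$, and each outsider has its own location, then $\kappa^*=\max\{1,\lfloor(c-w-1)/(n-m)\rfloor\}$. This exceeds $1$ exactly when $w<c+2m-2n$.*

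So even with equal latencies, the threshold $c+m-n$ of [ABS25] drops by $n-m$. For $c=m=n-f$, the requirement is $n>3f+w$. Resisting a whale of size $f$ takes $4f+1$ validators, and at that size half of a delay can still be hidden.

At standard parameters, the hidden delay need not be small.

**Corollary 5.3.** *Let $c=m=n-f$ and $n\le3f+w$. In every deterministic network, some four-round plan has delay $\tau-S$ and leaves every vote unchanged.*

As an illustration, take $n=100$, $c=m=67$, equal latencies and four-round tenures. Let $\tau=5S$, $b=1.5\mu$, $b_0=b\tau$ and $\mu_0=0$. A prompt tenure lasts $4S$ and pays $28\mu S$, so $U=0.07\mu$. With the plan, it lasts $8S$ and pays $32\mu S$. A lone deviator earns $32\mu/404$, a gain of 13%. If everyone deviates, the mean block time doubles and each utility falls to $0.04\mu$. The prisoner's dilemma that the vote was designed to resolve has returned.

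## 6 Other rules on durations

One might try trimmed means, nonlinear reward curves, or averages over several rounds. We show that none of these helps if it ignores outliers.

**Duration rules.** A *duration rule with memory $K$* computes the block reward of round $R$ as a fixed real-valued function of the reports of rounds $R-K+1,\dots,R$. The function may also depend on the network and on the leaders of rounds $R-K,\dots,R+1$.

**Exposure.** Consider a long stretch of rounds led by the whale in which every validator reports $S$. Let at most $f$ outsiders raise their reports for one round in the middle of the stretch to $S+u$. The *exposure* $\Gamma(u)$ is the largest total loss of block reward that this can cause.

A rule is *$f$-tolerant* if $\Gamma\equiv0$. This asks only that $f$ dissenters be ignored when everyone else agrees. The duration vote is $f$-tolerant whenever $f\le h$.

In this section, $U$ is the whale's utility under $\sigma^*$ and the rule in question.

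**Theorem 6.1.** *Consider a deterministic network, an integer $f\ge1$, and a duration rule with memory $K$. If following $\sigma^*$ is a best response for the whale, then*
$$\Gamma(u)\ \ge\ \frac{(\mu-U)\,u}{\lceil N/f\rceil}\qquad\text{for all }0<u\le\min\{\tau-S,\ S-\rho_{(C-f)}\}.$$
*If $K=1$, the same holds with $\rho_{(C-2f)}$ in place of $\rho_{(C-f)}$.*

**Corollary 6.2.** *In a deterministic network, a tempted whale has a profitable deviation from $\sigma^*$ under:*

*(a) every $f$-tolerant rule with finite memory, if its round-trip times are distinct;*

*(b) every $f$-tolerant rule with memory $1$, if $c\le n-f$ and $n\le3f+w$.*

For $w=1$, Theorem 6.1 is tight up to the rounding of $N/f$. Apply $B$ to the plain average of the other validators' reports. By (2), a plan's charge is then the average final lag, which is at least its delay. So any slope $b\ge\mu-U$ deters delay, and the exposure is $bfu/N$.

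## 7 The timestamp vote

A validator's arrival time is the sum of all its past durations. We aggregate these sums, which gives the rule unbounded memory while storing one number per validator. Fix *offsets* $o_{i,k}$ in advance. They may all be zero, or they may be estimates of the latencies.

> **Timestamp vote**
>
> 1. Each validator $k$ reports the time at which block $R$ arrived. If $i$ led round $R$, subtract $o_{i,k}$ from this report.
> 2. Replace the entry of the leader of round $R+1$ by $+\infty$. Then replace the entry of $i$ by $-\infty$.
> 3. Let $T_R$ be the $m$-th smallest entry, with $T_0=t_0=0$.
> 4. Pay the leader of round $R$ the amount $B(T_R-T_{R-1})$.

Step 2 ensures that a validator's reports never affect its own reward. In the following theorem, $M$ need not be linear and the coalition need not be co-located.

**Theorem 7.1.** *Suppose $M(x)-bx$ is nonincreasing. Consider a coalition of $w\le\min(m-1,n-m)$ validators, and let everyone else be prompt and truthful. The coalition has a prompt strategy $\sigma^\circ$ that, for every realization of leaders and latencies, maximizes its total reward in every run and minimizes the length of every round. Hence $\sigma^\circ$ maximizes its joint utility.*

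*For $w=1$, the strategy $\sigma^\circ$ can be taken truthful. So for $2\le m\le n-1$, the profile $\sigma^*$ is an equilibrium, even if validators know all latencies and leaders in advance.*

With $m=\lfloor n/2\rfloor+1$, the theorem covers every $w<n/2$. As in [ABS25], a coalition may still gain by misreporting, but it gains nothing further by delaying. The rule also limits what faulty reporters can do.

**Proposition 7.2.** *Suppose blocks $R-1$ and $R$ are broadcast when built, and at most $f\le\min(m-2,n-m-1)$ validators misreport. Suppose that all realized latencies, minus their offsets, lie in an interval of length $D$. Then $T_R-T_{R-1}$ is within $D$ of $t_R-t_{R-1}$.*

In a deterministic network with $o_{i,k}=L_{i\to k}$, we have $D=0$. The rule then ignores $f$ faulty reporters completely and still deters staggering. So the finite-memory hypothesis in Corollary 6.2(a) cannot be dropped.

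## 8 Guidance for practice

**Where staggering matters.** With tenures of four or more rounds, every leader can use Corollary 5.3 in every tenure. With one-round tenures, a whale with stake share $\alpha$ starts a run of length at least $r$ in a fraction $(1-\alpha)\alpha^r$ of the rounds. The gain is then small for small validators.

**Gossip.** Relaying limits the attacks but need not remove them. In our plans, the send times of any one block differ by at most $u$. If every relayed path is at least $\eta$ slower than the direct link, plans with $u\le\eta$ are unaffected. With equal latencies, $\eta$ is half a round.

**Implementing the repair.** Theorem 7.1 uses the linearity of $B$ on the whole line, so per-round rewards should not be clipped, and negative amounts should be debited. Validators should record when a block arrives, even if its parent is missing. Otherwise a leader could move the next block's timestamp by withholding its own.

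**What the repair does not do.** A faulty leader can still stall the next quorum and lower its successor's block reward, as it can under the duration vote. This brings it no gain in our model. We do not model a preference for lowering other validators' rewards.

## 9 Conclusion

A vote can be robust in each round and still lose track of time across rounds. We measured this loss exactly for deterministic networks, showed that outlier-tolerant rules with finite memory share it when round-trip times are distinct, and removed it by aggregating arrival times.

Two questions remain open. For random latencies, Theorem 4.2 gives only a necessary slope, and we do not know the exact slope for long runs. We also do not know whether a finite-memory rule can deter staggering on every network while its exposure is bounded in terms of the latencies alone.

## A Plans and utilities (Section 3)

**Proof of Lemma 3.1.** Under prompt play, let $\bar a$ be the whale's mean reward per round and $\bar t$ the mean round length. By the law of large numbers, $U=\bar a/\bar t$. The runs in which the plan is used start with some frequency $\phi>0$, and nothing else changes. The new utility is
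$$\frac{\bar a+\phi\,\mathbb E[\mu\theta-bX]}{\bar t+\phi\,\mathbb E[\theta]}>U.$$

For the converse, fix any strategy and let $R$ be the last round of a run. Let $A_R$ and $\bar t_R$ be the whale's total reward and the elapsed time under prompt play. Let $\Theta_R\ge0$ be the total delay of the runs so far.

The whale's reward is at most $A_R+U\Theta_R$. It cannot shorten an outsider's round, so the elapsed time is at least $\bar t_R+\Theta_R$. For large $R$ we have $A_R>0$, so its reward per unit of time is at most
$$\frac{A_R+U\Theta_R}{\bar t_R+\Theta_R}\le\max\{A_R/\bar t_R,\ U\}.$$
The right side tends to $U$ almost surely. ∎

Our deterministic attacks on the duration vote all end in the same way.

**Lemma A.1.** *Let $q\ge1$ be an integer. Suppose that in some round the build lag is $0$, every lag is $0$ or $u$, and at most $qh$ lags are $0$. Then $q$ further rounds, ending with a broadcast, reach delay $qu$ at an additional charge of $(q-1)u$. Durations in these rounds are at most $S+2u$, and at most $S+u$ if $q=1$.*

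*Proof.* Split the outsiders with lag $0$ into sets $H_1,\dots,H_q$ of size at most $h$.

In the $s$-th further round, use build lag $su$. For $s<q$, give lag $su$ to $H_{s+1}\cup\dots\cup H_q$ and lag $(s+1)u$ to everyone else. For $s=q$, give everyone lag $qu$. All lags in the preceding round are at most $su$, so (1) holds.

For $s<q$, the lag grows by $2u$ on $H_s$ and by $u$ elsewhere, so the vote is $S+u$. For $s=q$, it grows by $u$ on $H_q$ and by $0$ elsewhere, so the vote is $S$. ∎

For the bounds in the other direction, call an outsider *discarded* in a round if its duration is strictly above the vote. At most $h$ outsiders are discarded in each round. By (2), an outsider $k$ that is not discarded in round $R$ satisfies
$$\ell_1^k\le x_1+e_{[h+1]}-e_k\quad(R=1),\qquad \ell_R^k-\ell_{R-1}^k\le x_R\quad(R\ge2).\tag{3}$$

## B Two consecutive slots (Section 4)

**Proof of Theorem 4.1.** For the upper bound we may assume $N\ge2h+1$, since otherwise $g=\infty$. Among the $2h+1$ outsiders with the largest $e_k$, some $k$ is discarded in neither round. By (3),
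$$\theta\le\ell_2^k\le x_1+x_2+e_{[h+1]}-e_k\le X+g.$$

For the plan, build block 1 on time. Give lag $0$ to the outsiders ranked $h+1,\dots,2h$ by decreasing $e_k$, and lag $u$ to all others. The top $h$ stay at or above the old vote. Those ranked after $2h$ stay at or below it, because $u\le g$. Hence $x_1=0$.

Now apply Lemma A.1 with $q=1$. No duration grows by more than $u\le\Sigma$, so nobody times out. ∎

**Proof of Theorem 4.2.** Let $G=\{k:\pi_2(k)>\pi_1(k)\}$, so that $\pi_2(G)-\pi_1(G)=\mathrm{TV}$. Build block 1 on time, with lag $u$ on $G$ and lag $0$ elsewhere. Build and broadcast block 2 with lag $u$.

The whale can do this from its own observations. Subtracting $u$ from the arrival times of approvals from $G$ gives the times at which they would have arrived under prompt play. By time $t$, the whale holds every approval whose prompt arrival time is at most $t-u$. It builds at the first $t$ at which there are $C$ such approvals from outsiders.

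Let $d_1,d_2\in\mathbb R^N$ be the outsiders' durations under prompt play, and let $V$ denote the $(h+1)$-th largest coordinate. The charge is
$$X=V(d_1+u\mathbf 1_G)-V(d_1)+V(d_2+u\mathbf 1_{G^c})-V(d_2).$$

For any set $H$, the quotient $(V(d+u\mathbf 1_H)-V(d))/u$ lies in $[0,1]$. If $d$ has distinct coordinates, then for small $u$ the quotient is the indicator that the pivotal coordinate lies in $H$. By dominated convergence,
$$\mathbb E[X]/u\ \longrightarrow\ \pi_1(G)+1-\pi_2(G)=1-\mathrm{TV}.$$
If $b(1-\mathrm{TV})<\mu-U$, Lemma 3.1 gives a profitable deviation for small $u$. ∎

## C Longer runs and other rules (Sections 5 and 6)

**Proof of Theorem 5.1(a).** Since $\kappa\ge2$, both $y$ and $z$ exceed $\kappa h$.

*Step 1: the quorum constraint.* Of the $C$ outsiders in (1), at most $C-z$ have $\rho_k<S$. So for each $2\le R\le r$,
$$\text{at least } z \text{ outsiders satisfy}\quad \ell_{R-1}^k\le\theta_R.\tag{4}$$
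Since $\ell_R^k\ge\theta_R$, these $z>h$ outsiders observe at least $S$ in round $R$. Hence $x_R\ge0$. Also $x_1\ge0$, because the lags in round 1 are nonnegative.

*Step 2: an initial interval.* Let $a\le\min(\kappa,r)$. Among the $y>\kappa h$ outsiders with $e_k\ge e_{[h+1]}$, some $k$ is not discarded in any of the rounds $1,\dots,a$. By (3),
$$\theta_a\le\ell_a^k\le x_1+\dots+x_a.\tag{5}$$

*Step 3: a later interval.* Let $2\le a\le a'\le r$ with $a'-a+1\le\kappa$. Among the outsiders given by (4) for $R=a$, some $k$ is not discarded in any of the rounds $a,\dots,a'$. By (3),
$$\theta_{a'}-\theta_a\le\ell_{a'}^k-\ell_{a-1}^k\le x_a+\dots+x_{a'}.\tag{6}$$

*Step 4: averaging.* For $a\in\{2,\dots,\kappa\}$, let
$$P_a=\{a,\ a+(\kappa-1),\ a+2(\kappa-1),\ \dots\}\cap[1,r-1].$$
The points of $P_a$ cut $[1,r]$ into intervals of at most $\kappa$ rounds, where successive intervals share an endpoint. Apply (5) to the first interval and (6) to the others, and add. This gives
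$$\theta\le X+\sum_{R\in P_a}x_R.$$
The $\kappa-1$ sets $P_a$ are disjoint and every $x_R$ is nonnegative. So for some $a$ the last sum is at most $X/(\kappa-1)$. Therefore $\theta\le\kappa X/(\kappa-1)$. ∎

The remaining constructions use the following *standard groups of size $d$*. Rank the outsiders by increasing $\rho_k$. List ranks $C+1,\dots,N$ first, followed by ranks $1,\dots,C$. Cut the list into consecutive groups $G_1,\dots,G_p$, where $p=\lceil N/d\rceil$ and every group except possibly $G_1$ has size $d$.

**Lemma C.1.** *Let $q\ge1$ and $u\le S-\rho_{(C-qd)}$. Suppose that in some round all lags are at most $u$, and all groups $G_s$ with $s>p-q$ have lag $0$. Then the next block can be built with lag $0$.*

*Proof.* Consider an outsider $k$ of rank at most $C$. If its lag is $0$, then $\ell^k+\rho_k\le S$. Otherwise it is not among the last $qd$ entries of the list. Its rank is then at most $C-qd$, so $\ell^k+\rho_k\le u+\rho_{(C-qd)}\le S$. Thus (1) holds. ∎

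**Proof of Theorem 5.1(b).** Let $p=\lceil N/h\rceil\ge2$. The definition of $\kappa$ gives $\min(y,z)\le(\kappa+1)h$ and $\kappa+1\le p$. We take $u\le\Sigma/2$ throughout, so nobody times out.

*Case 1: $y\le(\kappa+1)h$.* Then $e_{[h+1]}-e_{[(\kappa+1)h+1]}$ is positive, and we take $u$ no larger than it.

In round 1, build on time. Give lag $0$ to the outsiders ranked $h+1,\dots,(\kappa+1)h$ by decreasing $e_k$, and lag $u$ to the rest. As in the proof of Theorem 4.1, $x_1=0$. Lemma A.1 with $q=\kappa$ completes the plan, in $\kappa+1$ rounds in total.

*Case 2: $z\le(\kappa+1)h$.* Exactly $C-z$ outsiders have $\rho_k<S$. So $S-\rho_{(C-(\kappa+1)h)}$ is positive, and we take $u$ no larger than it.

Use the standard groups of size $h$, and play round 1 promptly. For $s=1,\dots,p-\kappa$, build block $s+1$ with lag $0$. Send it with lag $u$ to $G_1\cup\dots\cup G_s$ and with lag $0$ to the rest.

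In the round before each of these blocks, the last $\kappa+1$ groups have lag $0$. So the blocks are feasible by Lemma C.1. In round $s+1$, the members of $G_s$ observe $S+u$ and all other outsiders observe $S$, so the vote is unchanged.

After these rounds, $\kappa h$ outsiders have lag $0$. Lemma A.1 with $q=\kappa$ completes the plan, in $p+1$ rounds in total. ∎

**Proof of Corollary 5.2.** If the inequality fails, apply Theorem 5.1(b) after a predecessor attaining $\kappa^*$. The resulting plan is profitable by Lemma 3.1.

If the inequality holds, then $\kappa^*\ge2$, because $\mu>U$. Theorem 5.1(a) gives $\mu\theta-bX\le U\theta$ for every plan, and Lemma 3.1 shows that prompt play is optimal.

In case (a) we have $z=1$. In case (b) we have $e_j=\delta$ and $e_k=0$ for all other outsiders, so $y=N$. All round-trip times are equal, so $z=C$. ∎

**Proof of Corollary 5.3.** Here $h=f$, $N\le3f$ and $z\le C\le2f$. So $\kappa=1$, $p\le3$ and $\rho_{(C-2h)}=-\infty$. The plan of Case 2 is therefore feasible for every $u$. It has at most four rounds and changes no vote. It leaves round 1 untouched, and later durations are at most $S+u$. So we may take $u=\tau-S$. ∎

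**Proof of Theorem 6.1.** Use the standard groups of size $f$, so that $p=\lceil N/f\rceil$. In every run of at least $(p+1)K+1$ rounds, the whale plays as follows.

- Group $G_s$ has lag $0$ before round $sK+1$, and lag $u$ from that round on.
- The build lag is $0$ before round $pK+1$, and $u$ from that round on.
- The whale submits the reports that it would submit under $\sigma^*$. After round 1 of the run, these equal $S$.

We first check feasibility. Blocks $2,\dots,pK$ have build lag $0$ and rely on the quorums of rounds up to $pK-1$. In those rounds $G_p$ has lag $0$. If $K=1$, then $G_{p-1}$ does too. So Lemma C.1 applies with $q=1$, and with $q=2$ if $K=1$. From round $pK+1$ on, all lags and build lags equal $u$. Since no lag ever exceeds $u$, (1) holds for these blocks. No changed duration exceeds $S+u\le\tau$.

Over the whole execution, the only reports that differ from those under $\sigma^*$ are those of $G_s$ in round $sK+1$ of such a run. They equal $S+u$ in place of $S$.

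The $s$-th change affects only the rewards of rounds $sK+1,\dots,(s+1)K$. These rewards depend on the reports of rounds $(s-1)K+2,\dots,(s+1)K$. That range excludes round 1 and contains no other change. All the leaders on which these rewards depend belong to the whale. So the $s$-th change costs at most $\Gamma(u)$.

Each use of the plan thus adds time $u$ and reward at least $\mu u-p\,\Gamma(u)$. By the first computation in the proof of Lemma 3.1, the deviation is profitable unless $\mu u-p\,\Gamma(u)\le Uu$. ∎

**Proof of Corollary 6.2.** In case (a), $\rho_{(C-f)}<S$. In case (b), $C\le2f$, so $\rho_{(C-2f)}=-\infty$. In both cases the range of $u$ in Theorem 6.1 is nonempty. The lower bound there is positive, whereas $\Gamma\equiv0$. ∎

## D The timestamp vote (Section 7)

**Proof of Theorem 7.1.** Runs are now maximal sequences of rounds led by members of the coalition. In $\sigma^\circ$, all members are prompt. They report $-\infty$ on the coalition's blocks and $+\infty$ on the block just before each run, and they report truthfully otherwise.

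Fix a realization of leaders and latencies, and any strategy of the coalition. Suppose the leader of round $R$ or of round $R+1$ is a member. After step 2, at most $w$ entries for round $R$ equal $-\infty$ and at most $w$ equal $+\infty$. This is because an outsider's entry is overwritten only when a member's entry is overwritten with the opposite sign. Since $w\le\min(m-1,n-m)$, the value $T_R$ is finite.

Consider a run, numbered $1,\dots,r$, and let $\Delta_R=t_R-t_{R-1}$. The block rewards telescope, so the coalition's reward for the run is
$$\sum_{R=1}^r\bigl(b_0+M(\Delta_R)-b\Delta_R\bigr)\ -\ b\,(T_r-t_r)\ +\ b\,(T_0-t_0).$$
We show that $\sigma^\circ$ maximizes all three terms at once.

1. No block is sent before it is built, and no approval is sent before the block arrives. So every round, inside or outside a run, lasts at least as long as under prompt play. Since $M(x)-bx$ is nonincreasing, prompt play maximizes the sum.
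2. Each outsider's report for block $r$ exceeds $t_r$ by at least its realized latency, with equality under prompt play. An order statistic is monotone in its entries and shifts with them. So $T_r-t_r$ is smallest when block $r$ is broadcast at once and the members report $-\infty$.
3. Block $0$ is broadcast by an outsider at time $t_0$. Each outsider's report for it exceeds $t_0$ by exactly its realized latency, whatever the coalition does. So $T_0-t_0$ is largest when the members report $+\infty$. If the run opens the game, this term is zero.

Hence at the end of every run, $\sigma^\circ$ has earned at least as much as the other strategy, in at most as much time. Its reward per unit of time converges to a positive limit. That limit therefore bounds the $\liminf$ under the other strategy.

If $w=1$, the validator's entry is overwritten in every $T_R$ that enters its reward. Truthful reports then give it the same reward as $\sigma^\circ$. ∎

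**Proof of Proposition 7.2.** Let $[\beta,\beta+D]$ be the given interval. Every truthful entry for round $R$ that is not overwritten lies in $[t_R+\beta,\ t_R+\beta+D]$. At most $f+1\le m-1$ entries lie below this range, and at most $f+1\le n-m$ lie above it. So $T_R-t_R\in[\beta,\beta+D]$. The same holds for round $R-1$, and subtracting gives the claim. ∎
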